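# How Much Does Guarded Free Choice Permit in a Typical Finite Model?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Governatori and Rotolo proposed six deontic systems in which free choice permission is guarded against prohibitions. We study how much is strongly permitted in a uniformly random neighbourhood model of these systems with $n$ worlds, as $n\to\infty$. The four systems without monotonicity have a sharp threshold at
$$\alpha=\frac{\ln(5/3)}{\ln(25/6)}=0.3579\ldots$$
A given proposition that holds at a fixed positive fraction of the worlds is almost surely permitted everywhere if the fraction is below $\alpha$, and nowhere if it is above. For these four systems we derive a zero–one law for validity in models, at every modal depth. The limit logic is decidable and PP-hard, and it contains unguarded free choice for all disjuncts of positive limiting density. In the other two systems, where both operators are monotonic, almost surely nothing is strongly permitted.

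## 1 Introduction and Background

Someone who is told "you may work or relax" is normally granted both options [14]. The corresponding schema is
$$\mathbf P(p\vee q)\to\mathbf Pp\wedge\mathbf Pq.\tag{FCP}$$
If $\mathbf P$ is monotonic, FCP turns one permission into all permissions. Governatori and Rotolo [3] respond by separating strong permission $\mathbf P_s$ from weak permission $\mathbf P_w$, and by detaching a disjunct only when it is not forbidden. They call the remaining explosion "controlled".

Their results concern derivability, and leave open how far permission spreads in the models. One way to measure this is to give all models with $n$ worlds equal weight, so that the axioms alone determine what is typical. Three questions arise.

- **Question 1: Extent.** Which propositions does a typical model strongly permit?
- **Question 2: Limit Logic.** Is every formula valid either in almost all models or in almost none?
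- **Question 3: Use of the Guard.** Does a typical model need the guard?

We answer them for the four systems of [3] without monotonicity. Strong permission extends to propositions covering a fraction $\alpha$ of the worlds, and no further (Theorem 4.3). A zero–one law holds, with a computable limit (Theorem 4.4). Two of the four systems validate unguarded FCP on almost all frames. In the other two it fails on almost all frames, but a fixed instance with disjuncts of positive limiting density almost never detects the failure (Corollary 4.5).

Section 2 explains where $\alpha$ comes from, and Section 3 discusses earlier work. Section 4 states the results and Section 5 concludes. The proofs are in the Appendix.

## 2 Three Guiding Observations

This section is informal. Propositions are subsets of an $n$-element set $W$, and $\bar X=W\setminus X$. We look at the norms in force at one world.

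### 2.1 Each Permission Has a Price

Deontic consistency leaves three options for a pair $X,\bar X$: forbid the first, forbid the second, or forbid neither. Without strong permissions there are therefore $3^{2^{n-1}}$ ways to choose the prohibitions. Strongly permitting $X$ removes one option, at the price of a factor $2/3$.

### 2.2 Only the Broadest Permissions Are Chosen Freely

Free choice passes a permission down to narrower propositions, and these also pay the price. For $k<n/2$, permit all sets of size less than $k$ and any selection of sets of size $k$. The number of possibilities is
$$3^{2^{n-1}}\,(5/3)^{\binom nk}\,(2/3)^{\sum_{j<k}\binom nj}.\tag{1}$$
Raising $k$ by one multiplies this by $(5/3)^{\binom n{k+1}}(2/5)^{\binom nk}$. That is a gain as long as $(n-k)/(k+1)$ exceeds
$$\frac{\ln(5/2)}{\ln(5/3)}=\frac{1-\alpha}{\alpha}.\tag{2}$$
This suggests the threshold. The proof must show that irregular families of permissions do not change it.

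### 2.3 The Guard Leaves Holes

**Example 2.1** (after [3]). A guest may eat or speak, but must not speak while eating. During the meal, a strongly permitted proposition has a forbidden subset.

So the permitted sets need not be closed downwards, and such holes must be counted too. Nested formulas require a precise bound on them. Since obligation need not be monotonic, changing a proposition at one world can change its status at every world. We therefore need failure probabilities of order $o(1/n)$.

## 3 Two Lines of Related Work

### 3.1 Zero–One Laws in Modal Logic

Halpern and Kapron [4] proved zero–one laws for validity in Kripke models of **K**, **T**, **S4** and **S5**, and axiomatised the limits. Verbrugge [13] did so for provability logic, for both models and frames. Le Bars [10] showed that the frame law fails for **K**.

These results concern a binary relation on worlds. A neighbourhood function relates worlds to arbitrary sets of worlds, so the first-order zero–one law is not available here. We know of no earlier limit law for the systems of [3]. Our induction on formulas uses the fact that no definable density equals $\alpha$. Avoiding critical values in this way is familiar from the elimination of probability quantifiers [7].

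### 3.2 Counting Families of Sets

Kleitman [8] found the logarithmic asymptotics of the number of downsets in $2^W$, and Alekseev [1] did the same for union-closed families. Both counts are governed by the middle layer. Jenssen, Malekshahian and Park [5] obtain much finer results, and show that weighting an antichain $A$ by $\lambda^{|A|}$, for any fixed $\lambda>0$, keeps it in the central layers.

Here the weight falls on every permitted set, whether maximal or not, and the family may have holes. The relevant layers are exponentially smaller than the middle one, so estimates at the scale of the middle layer cannot locate them. We use the container method of Kleitman and Winston [9] and Sapozhenko [12]; see [2] for its use in the Boolean lattice. We combine it with entropy, which Kahn [6] applied to counting downsets.

## 4 Typical Models of the Six Systems

### 4.1 Language, Schemata and Systems

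The language has operators $\mathbf O$ and $\mathbf P_s$, and $\mathbf P_w$ abbreviates $\neg\mathbf O\neg$. The base system **Min** consists of classical logic, replacement of equivalents (RE), and
$$\mathbf D_s:\ \neg(\mathbf Op\wedge\mathbf P_s\neg p),\qquad \mathbf D_w:\ \neg(\mathbf Op\wedge\mathbf O\neg p).$$
The other principles of [3] are:

- $\mathrm{AFCP_O}$: $\mathbf P_s(p\vee q)\wedge\mathbf O\neg p\to\mathbf P_sq$
- $\mathrm{AFCP_P}$: $\mathbf P_s(p\vee q)\wedge\mathbf P_wp\wedge\mathbf P_wq\to\mathbf P_sp\wedge\mathbf P_sq$
- $\mathrm{AFCP2_P}$: $\mathbf P_s(p\vee q)\wedge\mathbf P_wp\to\mathbf P_sp$
- $\mathrm{IFCP_O}$: $\mathbf P_s(p\vee q)\wedge\mathbf O(\neg p\wedge r)\to\mathbf P_sq$
- $\mathrm{IFCP_P}$: $\mathbf P_s(p\vee q)\wedge\mathbf P_w(p\wedge r)\wedge\mathbf P_w(q\wedge r')\to\mathbf P_sp\wedge\mathbf P_sq$
- $\mathrm{IFCP2_P}$: $\mathbf P_s(p\vee q)\wedge\mathbf P_w(p\wedge r)\to\mathbf P_sp$
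- $\mathrm M$: $\Box(p\wedge q)\to\Box p\wedge\Box q$, for both $\Box=\mathbf O$ and $\Box=\mathbf P_s$.

The IFCP principles are presented in [3] as rules with a provable implication as a side premise. We read them world by world, as in the appendix of that paper, which makes them equivalent to these schemata.

| System | Added to **Min** | System | Added to **Min** |
|---|---|---|---|
| $\mathbf{FCP}_1$ | $\mathrm{IFCP_O},\mathrm{IFCP_P}$ | $\mathbf{FCP}_5$ | $\mathrm{IFCP_O},\mathrm{IFCP2_P}$ |
| $\mathbf{FCP}_2$ | $\mathrm{AFCP_O},\mathrm{AFCP_P}$ | $\mathbf{FCP}_4$ | $\mathrm{AFCP_O},\mathrm{AFCP2_P}$ |
| $\mathbf{FCP}_3$ | $\mathrm{AFCP_O},\mathrm{AFCP_P},\mathrm M$ | $\mathbf{FCP}_6$ | $\mathrm{AFCP_O},\mathrm{AFCP2_P},\mathrm M$ |

Although [3] treats all six as distinct, only three need to be considered.

**Lemma 4.1.** *The two systems in each row coincide.*

### 4.2 Positions and the Threshold

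Let $W=\{1,\dots,n\}$. Borrowing a term from the theory of normative positions [11], call a pair $(F,S)$ of families of subsets of $W$ a *position*. Members of $F$ are forbidden, and members of $S$ are strongly permitted. A neighbourhood frame assigns a position $(F_w,S_w)$ to each world. In a model,
$$w\models\mathbf O\varphi\iff\overline{\|\varphi\|}\in F_w,\qquad w\models\mathbf P_s\varphi\iff\|\varphi\|\in S_w.$$

No schema above nests operators. So a frame validates a system $L$ exactly when each of its positions satisfies the schemata of $L$ for all subsets of $W$. We call these *$L$-positions*.

A *random $L$-model* is uniform among the models on $W$, over a fixed finite set of atoms, whose frame validates $L$. Its positions are independent uniform $L$-positions, and its valuation is uniform and independent of them. "Almost surely" means with probability tending to $1$ as $n\to\infty$.

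Write $D(S)$ for the downset generated by $S$. A *hole* of $S$ is a member of $D(S)\setminus S$. Call $S$ *prime* if $X\cup Y\in S$ implies $X\in S$ or $Y\in S$. Equivalently, $2^W\setminus S$ is union-closed.

**Lemma 4.2.**

(a) *$(F,S)$ is an $\mathbf{FCP}_2$-position iff $S$ is prime, $F\cap D(S)=D(S)\setminus S$, and $F$ contains no complementary pair.*

(b) *Those in which $S$ is a downset are $\mathbf{FCP}_1$-positions. They make up all but a fraction $e^{-\Omega(2^n)}$ of the $\mathbf{FCP}_1$-positions.*

(c) *In a random $\mathbf{FCP}_3$-model, almost surely $S_w=\emptyset$ for all $w$.*

**Theorem 4.3 (Threshold).** *Let $L$ be $\mathbf{FCP}_1$ or $\mathbf{FCP}_2$, fix $\varepsilon>0$, and let $(F,S)$ be a uniform $L$-position. For large $n$:*

(a) *With probability $1-O(2^{-n})$, every member of $S$ has size less than $(\alpha+\varepsilon)n$.*

(b) *For every $X$ with $\varepsilon n\le|X|\le(\alpha-\varepsilon)n$, we have $\Pr(X\notin S)\le n^{-3/2}$.*

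(c) *The number of $L$-positions is $3^{2^{n-1}}\exp\big(2^{(\gamma+o(1))n}\big)$, where*
$$\gamma=-\alpha\log_2\alpha-(1-\alpha)\log_2(1-\alpha)\approx0.941.$$

(d) *If $L=\mathbf{FCP}_2$, then $S$ almost surely has a non-empty hole.*

### 4.3 The Limit Logic

The number $\alpha$ is irrational, since $(5/3)^b=(25/6)^a$ has no solution in positive integers.

Give a set the *status* $\mathsf s$ if it is in $S$, $\mathsf f$ if it is in $F$, and $\mathsf g$ (a gap) otherwise. We shall see that the statuses of a set and its complement are asymptotically uniform on a row of the following table.

| Smaller side | Statuses of (smaller side, complement) |
|---|---|
| empty, $L=\mathbf{FCP}_1$ | $\mathsf{sf},\ \mathsf{sg}$ |
| empty, $L=\mathbf{FCP}_2$ | $\mathsf{sf},\ \mathsf{sg},\ \mathsf{fg}$ |
| density in $(0,\alpha)$ | $\mathsf{sf},\ \mathsf{sg}$ |
| density in $(\alpha,1/2]$ | $\mathsf{fg},\ \mathsf{gf},\ \mathsf{gg}$ |

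Given $\varphi$, list the arguments $\psi_1,\dots,\psi_t$ of its modal subformulas, shorter ones first. We define finite probability spaces $\Omega_0,\dots,\Omega_t$, all of whose points have positive rational mass.

1. $\Omega_0$ is the uniform space of truth assignments to the atoms.
2. In $\Omega_{i-1}$, the formula $\psi_i$ defines an event $E_i$. If $E_i$ or its complement is an earlier $E_h$, put $\Omega_i=\Omega_{i-1}$ and reuse the statuses already assigned.
3. Otherwise, form $\Omega_i$ by adding an independent coordinate that gives the statuses of $E_i$ and its complement. It is uniform on the row determined by the smaller of their masses.
4. In $\Omega_i$, let $\mathbf P_s\psi_i$ hold where $E_i$ has status $\mathsf s$. Let $\mathbf O\psi_i$ hold where the complement of $E_i$ has status $\mathsf f$.

Let $m(\varphi)$ be the mass of $\varphi$ in $\Omega_t$. It is rational and computable. The next theorem shows that it does not depend on the listing.

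**Theorem 4.4 (Zero–one law).** *Let $L$ be $\mathbf{FCP}_1$ or $\mathbf{FCP}_2$, and let $\varphi$ be any formula. In a random $L$-model, the fraction of worlds satisfying $\varphi$ converges in probability to $m(\varphi)$. The probability that $\varphi$ holds at all worlds tends to $1$ if $m(\varphi)=1$, and to $0$ otherwise.*

Call $\varphi$ *almost surely valid* if $m(\varphi)=1$. Since $1/4<\alpha<3/8$, both $\mathbf P_s(p\wedge q)$ and $\neg\mathbf P_s(p\wedge(q\vee r))$ are almost surely valid for distinct atoms $p,q,r$. So is $\mathbf P_s\mathbf Op$, because $m(\mathbf Op)=1/3<\alpha$.

**Corollary 4.5.** *Let $L$ be $\mathbf{FCP}_1$ or $\mathbf{FCP}_2$.*

(i) *The formula $\mathbf P_s(\varphi\vee\psi)\to\mathbf P_s\varphi\wedge\mathbf P_s\psi$ is almost surely valid whenever $m(\varphi),m(\psi)>0$. As a schema, it is valid on almost all $\mathbf{FCP}_1$-frames and on almost no $\mathbf{FCP}_2$-frames.*

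(ii) *The almost surely valid formulas form the least set closed under modus ponens and RE that contains $L$ and the following:*

- *$\mathbf P_s\varphi$, whenever $0<m(\varphi)<\alpha$;*
- *$\neg\mathbf P_s\varphi$, whenever $m(\varphi)>\alpha$;*
- *$\mathbf P_s\bot$, if $L=\mathbf{FCP}_1$.*

(iii) *Almost sure validity is decidable. It is PP-hard already at modal depth one.*

## 5 Conclusions

For the four systems without monotonicity, the controlled explosion has a definite typical extent. The axioms contain no numbers, yet in the limit a formula of positive density is strongly permitted exactly when its density is below $\alpha$. Permission therefore neither explodes nor collapses into weak permission. The uniform distribution measures the room left by the axioms, and we make no claim about the frequency of actual legal codes.

Several matters are not settled here.

- We locate the threshold only up to $o(n)$. A finer analysis might separate $\mathbf{FCP}_1$ from $\mathbf{FCP}_2$.
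- Theorem 4.3(b) does not cover sets of size $o(n)$.
- We do not know whether there is a zero–one law for frame validity, or for the full language of the monotonic systems.

## Appendix A: Proofs

### A.1 The Systems and Their Positions

*Proof of Lemma 4.1.* Substitute $p\vee q$ for $q$ in $\mathrm{AFCP_P}$. The premise $\mathbf P_w(p\vee q)$ follows from $\mathbf P_s(p\vee q)$ by $\mathbf D_s$, so RE gives $\mathrm{AFCP2_P}$. The same substitution, with $r'=\top$, turns $\mathrm{IFCP_P}$ into $\mathrm{IFCP2_P}$. For the converses, apply the one-sided schema to each disjunct. ∎

*Proof of Lemma 4.2.* (a) The schema $\mathbf D_w$ excludes complementary pairs from $F$. The schemata $\mathbf D_s$ and $\mathrm{AFCP2_P}$ say that $S\cap F=\emptyset$ and $D(S)\subseteq S\cup F$. Together these mean $F\cap D(S)=D(S)\setminus S$. Given this, $\mathrm{AFCP_O}$ says that $X\cup Y\in S$ and $X\notin S$ imply $Y\in S$.

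(b) If $S$ is a downset, the IFCP schemata are immediate. Conversely, consider an $\mathbf{FCP}_1$-position in which $S$ is not a downset. It is an $\mathbf{FCP}_2$-position, and $\mathrm{IFCP2_P}$ with $r=\bot$ shows that $\emptyset\in F$. So $S$ has a minimal member $X\ne\emptyset$. For each $Z\in F$, the schema $\mathrm{IFCP_O}$ gives $X\setminus Z\in S$, whence $X\cap Z=\emptyset$.

Some world therefore lies in no forbidden set, which leaves at most $n2^{2^{n-1}}$ choices of $F$. The family $S=D(S)\setminus F$ is determined by $F$ and a downset. Partitioning $2^W$ into $\binom n{\lfloor n/2\rfloor}$ chains bounds the number of downsets by $(n+2)^{\binom n{\lfloor n/2\rfloor}}=2^{o(2^n)}$. The claim follows, since there are already $3^{2^{n-1}}$ positions with $S=\emptyset$.

(c) If $S\neq\emptyset$, then M gives $W\in S$. Hence $F=2^W\setminus S$ is a union-closed downset. It is empty or equals $2^B$ for some $B\ne W$, so there are at most $2^n$ such positions. On the other hand, $S=\emptyset$ can be combined with any downset $F$ of sets of size less than $n/2$. This gives at least $2^{\binom n{\lfloor(n-1)/2\rfloor}}$ positions. Take a union bound over the worlds. ∎

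### A.2 Weights and Three Tools

Let $\mathcal S$ be either the class of prime families or the class of downsets. By Lemma 4.2, it suffices to study uniform $\mathbf{FCP}_2$-positions with $S\in\mathcal S$.

Let $\operatorname{wt}(S)$ count the families $F$ that complete $S$ to such a position. Put $\mathcal Z=\sum_{S\in\mathcal S}\operatorname{wt}(S)$, so that $\Pr(S)=\operatorname{wt}(S)/\mathcal Z$. The weight is a product over complementary pairs. A pair contributes

- $3$, if both sets are outside $D(S)$;
- $2$, if one is in $S$ and the other is outside $D(S)$;
- $0$, if both are holes;
- $1$ otherwise.

In particular, if all members of $S$ have size less than $n/2$ and $S$ has $h(S)$ holes, then
$$\operatorname{wt}(S)=3^{2^{n-1}}(2/3)^{|S|}(1/3)^{h(S)}.\tag{3}$$

We write $D=D(S)$. Subscripts, as in $S_j$ and $S_{\le j}$, restrict a family by the size of its members. Implied constants and the positive constants $c$ may depend on $\varepsilon$. Shannon entropy, in natural units, is denoted by $H$.

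**Lemma A.1.** *Let $S\in\mathcal S$.*

(i) *Each $X\in S$ has at most one subset of size $|X|-1$ outside $S$.*

(ii) *$|D_{\ge j}|\le2|S_{\ge j}|$.*

(iii) *For any family $B$ of $k$-sets, both $S_{\le k}\setminus B$ and $S\cup\{X:|X|<k\}\cup B$ belong to $\mathcal S$.*

*Proof.* (i) Two such subsets would have union $X$.

(ii) Let $Y\subsetneq X\in S$ be a hole. The sets $Y\cup\{x\}$ with $x\in X\setminus Y$ have union $X$, so one of them is in $S$. Assign it to $Y$. This map is injective by (i).

(iii) For downsets this is clear. For primeness, only decompositions $Z=X\cup Y$ into proper subsets matter. In the first family, $X$ and $Y$ have size less than $k$, where the family agrees with $S$. In the second, either $Z\in S$, or $|Z|\le k$ and so $|X|<k$. ∎

**Lemma A.2.** *Given a bipartite graph with parts $A,B$ and a number $d>0$, there is $T\subseteq A$ with $|T|\le|B|/d$ such that each member of $A$ has fewer than $d$ neighbours outside the neighbourhood $\Gamma(T)$.*

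*Proof.* Keep adding to $T$ a vertex with at least $d$ new neighbours, until none is left. ∎

We always apply this lemma to the inclusion graph between two families, breaking ties in a fixed order.

**Lemma A.3.** *If $T\subseteq C$ are random subfamilies of $2^W$ and $\tau\ge0$, then*
$$H(T\mid C)\le\tau\,\mathbb E|T|+e^{-\tau}\,\mathbb E|C|.$$

*Proof.* Given $C$, apply Gibbs' inequality against the distribution $e^{-\tau|T|}(1+e^{-\tau})^{-|C|}$ on its subfamilies. ∎

In each of the next two subsections we attach a summary $\kappa$ to $S$. We bound $H(\kappa)=\mathbb E[-\ln\Pr(\kappa)]$ from above by describing $\kappa$ briefly, and from below by comparing weights.

### A.3 Above the Threshold: Theorem 4.3(a)

We may assume $\alpha+2\varepsilon<0.4$. Put $a_j=\mathbb E|S_{\ge j}|$ and let $(\alpha+\varepsilon)n\le k\le0.4n$. We show that
$$a_{k+1}\le n^{-1/3}a_{k-1}+O(ne^{-n}).\tag{4}$$

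**The summary.** For each $j>k$, apply Lemma A.2 twice.

First take $A=S_j$, $B=D_{j-2}$ and $d=\frac12\binom j2$, obtaining $T'_j$. Let $C_j$ consist of the $j$-sets at least half of whose $(j-2)$-subsets lie under a member of $T'_j$. Then $C_j$ is determined by $T'_j$ and contains $S_j$. Double counting gives $\frac12\binom j2|C_j|\le\binom{n-j+2}2|D_{j-2}|$. Hence
$$|T'_j|=O(|D_{j-2}|/n^2),\qquad|C_j|=O(|D_{j-2}|).$$

Next take $A=S_j$, $B=S_{j-1}$ and $d=\sqrt n$, obtaining $T_j$. Put $U_{j-1}=\Gamma(T_j)\subseteq S_{j-1}$. Let $V_j$ consist of the $j$-sets with at least $j-1-\sqrt n$ subsets in $U_{j-1}$. By Lemma A.1(i), $S_j\subseteq V_j$. Double counting gives
$$|V_{j+1}|\le\frac{n-j}{j-\sqrt n}\,|U_j|\le2|U_j|\qquad(k\le j<n).\tag{5}$$
Let $\kappa=(U_k,\dots,U_{n-1})$, and put $U_n=\emptyset$.

**Its entropy.** Lemma A.3, with $\tau=2n$ and then $\tau=\ln n$, gives
$$H(T'_j)\le2n\,\mathbb E|T'_j|+e^{-n},\qquad H(T_j\mid C_j)\le\ln n\;\mathbb E|T_j|+\mathbb E|C_j|/n.$$
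To recover $U_{j-1}$ from $T_j$, it suffices to name, for each member of $T_j$, its $(j-1)$-subset outside $S$, if any. So $H(U_{j-1}\mid T_j)\le\ln(n+1)\,\mathbb E|T_j|$. Summing over $j$ and using Lemma A.1(ii),
$$H(\kappa)\le O(n^{-1/2}\ln n)\,a_{k-1}+ne^{-n}.\tag{6}$$

**Its probability.** Fix a possible value of $\kappa$. Let $S$ have this summary, and put $Q=S_{\le k}$. Set $\lambda_j=2/3$ for $j<n-k$, and $\lambda_j=1$ otherwise. We claim that
$$\operatorname{wt}(S)\le\operatorname{wt}(Q)\prod_{j>k}\lambda_j^{|S_j|}.$$
Passing from $Q$ to $S$ only turns sets outside $D(Q)$ into members or holes, and this never increases the contribution of a pair. If $k<|X|<n-k$, the pair $X,\bar X$ contributes $3$ for $Q$. For $S$, it contributes at most $2$ when one side is in $S$, and $1\le3(2/3)^2$ when both are. This proves the claim.

For $B\subseteq U_k$, the family $Q\setminus B$ is in $\mathcal S$ and has no new holes. By (3), $\operatorname{wt}(Q\setminus B)\ge(3/2)^{|B|}\operatorname{wt}(Q)$. Since $U_k\subseteq Q$, the map $(Q,B)\mapsto Q\setminus B$ is injective. Summing over $B$ shows that the possible families $Q$ have total weight at most $(2/5)^{|U_k|}\mathcal Z$.

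Now sum over all choices of $S_j$ with $U_j\subseteq S_j\subseteq V_j$:
$$\Pr(\kappa)\le(2/5)^{|U_k|}\prod_{j>k}(1+\lambda_j)^{|V_j|}(1+1/\lambda_j)^{-|U_j|}.$$
By (5),
$$-\ln\Pr(\kappa)\ge\sum_{j=k}^{n-1}|U_j|\left(\ln(1+1/\lambda_j)-\frac{n-j}{j-\sqrt n}\ln(1+\lambda_{j+1})\right).$$
Each bracket is at least some $c>0$. For $j+1<n-k$, this follows from (2) and $j\ge(\alpha+\varepsilon)n$. For larger $j$ the fraction is at most $2/3+o(1)$, so the bracket is at least $(1/3-o(1))\ln2$.

Thus $a_{k+1}\le2\sum_j\mathbb E|U_j|=O(H(\kappa))$, and (6) gives (4).

**Iteration.** Start at $k=\lceil(\alpha+\varepsilon)n\rceil$ with $a_{k-1}\le2^n$. Apply (4) a total of $\lfloor\varepsilon n/2\rfloor$ times, raising $k$ by two each time. The expected number of members of $S$ of size at least $(\alpha+2\varepsilon)n$ is then at most
$$2^nn^{-\Omega(n)}+O(ne^{-n})=O(2^{-n}).$$
Markov's inequality proves (a), after halving $\varepsilon$. ∎

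### A.4 Below the Threshold: Theorem 4.3(b)

Condition on $S$ having no member of size at least $0.4n$. By (a), this changes probabilities by $O(2^{-n})$. Formula (3) now always applies. Let $\mathcal Z'$ be the total weight of the remaining families.

The family $N=2^W\setminus S$ is union-closed. Put $b_j=\mathbb E|N_{\le j}|$ and let $\varepsilon n\le k\le(\alpha-\varepsilon/2)n$. We show that
$$b_{k-1}\le n^{-1/25}b_{k+1}+n^{-1.7}\binom nk.\tag{7}$$
In this range, $\sum_{j\le k+100}\binom nj=O\big(\binom nk\big)$.

**Stray sets.** For $j<k$, call $Y\in N_j$ *stray* if at least $n^{0.9}$ of the sets $Y\cup\{x\}$ belong to $S$. Let $R$ be the family of stray sets.

Given a $(j+2)$-set $Z$, consider the pairs $\{x,y\}\subseteq Z$ such that
$$Z\setminus\{x,y\}\in N,\qquad Z\setminus\{x\}\in S,\qquad Z\setminus\{y\}\in S.$$
Two distinct such pairs cannot share an element $x$, since union-closure would put $Z\setminus\{x\}$ in $N$. Two disjoint such pairs put $Z$ in $N$. So there are at most $n$ pairs if $Z\in N$, and at most one otherwise.

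Each stray set arises as $Z\setminus\{x,y\}$ in $\Omega(n^{1.8})$ such ways. Summing over $j<k$,
$$\mathbb E|R|=O\left(n^{-0.8}b_{k+1}+n^{-1.8}\binom nk\right).\tag{8}$$

**The summary.** For $j<k$, apply Lemma A.2 with $A=N_j\setminus R$, $B=N_{j+1}$ and $d=n^{0.95}$, obtaining $T_j$. Put $U_{j+1}=\Gamma(T_j)\subseteq N_{j+1}$ and $U_0=\emptyset$. Let $V_j$ consist of the $j$-sets with at least $n-j-2d$ supersets in $U_{j+1}$. Then
$$U_j\subseteq N_j\subseteq V_j\cup R_j,\qquad|U_{j+1}|\ge\frac{n-j-2d}{j+1}\,|V_j|.\tag{9}$$
Let $\kappa=(R,U_1,\dots,U_k)$.

**Its entropy.** The family $T=\bigcup_jT_j$ satisfies $\mathbb E|T|\le n^{-0.95}b_k$. Apply Lemma A.3 to $R$ and to $T$, with $C=\{X:|X|<k\}$ and $\tau=2\ln n$.

To recover the $U_j$ from $T$, name for each $Y\in T$ the fewer than $n^{0.9}$ elements $x$ with $Y\cup\{x\}\in S$. This costs entropy at most $n^{0.9}\ln(n+1)\,\mathbb E|T|$. With (8), we obtain
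$$H(\kappa)=O\left(n^{-0.05}\ln n\cdot b_{k+1}+n^{-1.8}\ln n\cdot\binom nk\right).\tag{10}$$

**Its probability.** Fix a possible value of $\kappa$. Let $S$ have this summary, and put $Q=S\cup\{X:|X|<k\}$. Every hole of $Q$ is a hole of $S$, so (3) gives
$$\operatorname{wt}(S)\le(3/2)^{|N_{<k}|}\operatorname{wt}(Q).$$

For $B\subseteq U_k$, the family $Q\cup B$ is in $\mathcal S$, meets the size restriction, and has no new holes. Its weight is therefore at least $(2/3)^{|B|}\operatorname{wt}(Q)$. Since $Q\cap U_k=\emptyset$, the map $(Q,B)\mapsto Q\cup B$ is injective. So the possible families $Q$ have total weight at most $(3/5)^{|U_k|}\mathcal Z'$.

The family $S$ is determined by $Q$ and $N_{<k}$. Summing over the choices allowed by (9),
$$\Pr(\kappa)\le(3/5)^{|U_k|}\prod_{j<k}(3/5)^{|U_j|}(5/2)^{|V_j|+|R_j|}.$$
By (9), (2) and $k\le(\alpha-\varepsilon/2)n$,
$$-\ln\Pr(\kappa)\ge c\sum_{j<k}|V_j|-|R|\ln(5/2).$$
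Hence $b_{k-1}\le\sum_j\mathbb E|V_j|+\mathbb E|R|=O(H(\kappa)+\mathbb E|R|)$. Now (8) and (10) give (7).

**Iteration.** Let $\varepsilon n\le j\le(\alpha-\varepsilon)n$. Applying (7) with $k=j+1,j+3,\dots,j+99$ gives
$$b_j\le n^{-2}b_{j+100}+O(n^{-1.7})\binom nj=O(n^{-1.7})\binom nj.$$
The distribution is invariant under permutations of $W$. So $\Pr(X\notin S)=O(n^{-1.7})$ for each $j$-set $X$. ∎

### A.5 Counting and Holes: Theorem 4.3(c) and (d)

(c) For $k=\lfloor(\alpha-\varepsilon)n\rfloor$, expression (1) is a lower bound on $\mathcal Z$, by (3). We have
$$\sum_{j<k}\binom nj\le\frac k{n-2k}\binom nk,\qquad\frac\alpha{1-2\alpha}=\frac{\ln(5/3)}{\ln(3/2)}.$$
So $\ln(\mathcal Z/3^{2^{n-1}})\ge c\binom nk$.

Conversely, every weight is at most $3^{2^{n-1}}$. By (a), at least half of $\mathcal Z$ comes from families of sets of size less than $(\alpha+\varepsilon)n$. Hence
$$\ln(\mathcal Z/3^{2^{n-1}})\le1+\sum_{j<(\alpha+\varepsilon)n}\binom nj.$$
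Apply Stirling's formula and let $\varepsilon\to0$.

(d) Let $\mathcal G$ consist of the prime families with no non-empty hole whose largest member has size in $[n/4,0.4n)$. By (a) and (b), it suffices to show that $\Pr(\mathcal G)\to0$.

Each $S\in\mathcal G$ has at least $2^{n/4}-2$ non-empty, non-maximal members $Y$. The family $S\setminus\{Y\}$ is prime: if a member is the union of two proper subsets, these are distinct and non-empty, so both lie in $S$ and one differs from $Y$.

The only non-empty hole of $S\setminus\{Y\}$ is $Y$, so this family determines $(S,Y)$. By (3), its weight is $\operatorname{wt}(S)/2$. Therefore $\Pr(\mathcal G)\le2/(2^{n/4}-2)$. ∎

### A.6 The Zero–One Law

**Lemma A.4.** *Fix $t$ and $\varepsilon>0$. Let $X_1,\dots,X_t\subseteq W$, no two of them equal or complementary. Suppose that each is empty or has density in*
$$[\varepsilon,\alpha-\varepsilon]\cup[\alpha+\varepsilon,1-\alpha-\varepsilon].$$
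*In a uniform $L$-position, the joint law of the statuses of the pairs $(X_i,\bar X_i)$ is within total variation distance $O(n^{-3/2})$ of independent uniform choices from the rows in Section 4.3. The last row is used throughout the second interval.*

*Proof.* By Theorem 4.3, outside an event of probability $O(n^{-3/2})$, the family $S$ has a non-empty member, contains each $X_i$ with density in the first interval, and has no member of size at least $(\alpha+\varepsilon)n$. Condition on any such value of $S\setminus\{\emptyset\}$.

All the $\bar X_i$ then lie outside $D$, as do the $X_i$ with density in the second interval. By Lemma 4.2, the remaining choices are uniform and independent across complementary pairs, with the listed options. For the pair $(\emptyset,W)$, note that adding or deleting $\emptyset$ does not affect primeness, whereas a non-empty downset must contain $\emptyset$. ∎

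*Proof of Theorem 4.4.* Expose the valuation first. At stage $i$, expose at every world the statuses of $\|\psi_i\|$ and its complement. Call the data exposed at a world its *record*. We prove by induction that, almost surely, after stage $i$:

1. every record is a point of $\Omega_i$;
2. the fraction of worlds with any given record differs from the mass of that point by $o(1)$.

For $i=0$, this is the law of large numbers. Suppose it holds after stage $i-1$, and condition on all records so far.

The set $\|\psi_i\|$ consists exactly of the worlds whose record lies in $E_i$. Every point of $\Omega_{i-1}$ occurs as a record. So the sets $\|\psi_h\|$, for $h\le i$, are empty, full, equal or complementary exactly when the events $E_h$ are. If $E_i$ or its complement has occurred before, nothing new is exposed.

Otherwise, take the side of smaller mass from each distinct pair seen so far, including the new one. The masses are rational, and so differ from $\alpha$. The corresponding sets of worlds therefore satisfy the hypotheses of Lemma A.4, for some $\varepsilon$ depending only on $\varphi$ and $L$.

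The specified records determine all the sets queried earlier. Given the valuation, our conditioning thus says only that each world's position gives specified statuses to specified sets. This is a product event, so the positions remain independent. By Lemma A.4, each is conditioned on an event whose probability is bounded away from zero.

Consequently the new coordinates at the $n$ worlds are independent, and each is within $O(n^{-3/2})$ of the uniform law on its row. Together they can be coupled with exactly uniform independent coordinates, with failure probability $O(n^{-1/2})$. The law of large numbers completes the induction.

After stage $t$, the truth of $\varphi$ at a world is determined by its record, so its density converges to $m(\varphi)$. If $m(\varphi)=1$, every point of $\Omega_t$ satisfies $\varphi$, and hence almost surely every world does. If $m(\varphi)<1$, then almost surely $\varphi$ fails at a positive fraction of the worlds. ∎

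*Proof of Corollary 4.5.* (i) If $m(\varphi\vee\psi)>\alpha$, the antecedent has mass $0$. Otherwise $m(\varphi)$ and $m(\psi)$ lie in $(0,\alpha)$, and the consequent has mass $1$. The schema is valid on a frame iff every $S_w$ is a downset. So the claims about frames follow from Lemma 4.2(b) and Theorem 4.3(d).

(ii) The listed formulas have mass $1$, and both rules preserve validity in a model. This gives soundness.

For completeness, consider Boolean combinations of atoms and the formulas $\mathbf O\psi_h$, $\mathbf O\neg\psi_h$, $\mathbf P_s\psi_h$, $\mathbf P_s\neg\psi_h$, for $h\le i$. We show by induction that every such combination true throughout $\Omega_i$ is derivable. For $i=0$, it is a tautology.

If $E_i$ or its complement has occurred before, the induction hypothesis and RE identify the new formulas with old ones. Otherwise $\Omega_i$ is a full product, so it suffices to refute the combinations of statuses missing from the relevant row. For the last two rows, the added axioms, $\mathbf D_s$ and $\mathbf D_w$ do this.

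In the first two rows, the empty side is provably equivalent to $\bot$, and $\neg\mathbf P_s\top$ is an axiom. For $\mathbf{FCP}_1$ we also have $\mathbf P_s\bot$. For $\mathbf{FCP}_2$, the axiom $\mathbf P_s(p\wedge q)$ and $\mathrm{AFCP2_P}$ give $\mathbf P_w\bot\to\mathbf P_s\bot$. With $\mathbf D_s$ and $\mathbf D_w$, exactly the listed combinations remain.

(iii) Decidability follows from the computability of $m$. For hardness, let $\chi$ be a propositional formula in $t\ge3$ atoms. Deciding whether $m(\chi)\le1/2$ is PP-complete.

In polynomial time, compute a dyadic rational $a$ with $O(t)$ bits such that $\alpha-2^{-t-1}<a<\alpha$. Comparison with a binary numeral gives a propositional formula $\theta$ of polynomial size with $m(\theta)=2a-1/2>0$. For a fresh atom $q$, put $\psi=(q\wedge\chi)\vee(\neg q\wedge\theta)$. Then
$$0<m(\psi)=a+\tfrac12\big(m(\chi)-\tfrac12\big).$$
Since $m(\chi)$ is a multiple of $2^{-t}$, this is below $\alpha$ exactly when $m(\chi)\le1/2$. So $\mathbf P_s\psi$ is almost surely valid exactly in that case. ∎
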